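# The Convex Simplex Method with Random Pivots

Claude

*Autonomous unpublished manuscript*

Zangwill's convex simplex method changes its basis only when a basic variable vanishes, and it can be arbitrarily slow on a small quadratic problem. This paper studies a variant in which each line search is followed by at most one pivot, drawn at random from the tableau column just used. Let there be $n$ variables, $d$ of them non-basic. We prove that for every constraint matrix, after $O(d\log d)$ iterations, the next $O(d\log^2 d)$ search directions form with high probability a well-conditioned frame of the null space. Two bounds follow. Under equality constraints alone, an objective whose Hessian stays within a factor $\kappa$ of a known positive diagonal matrix is minimized in $O(\kappa d\log^3 d)$ iterations per digit of expected accuracy, whatever the matrix. With non-negativity constraints, a bounded feasible set and a strictly positive starting point, the same iteration is applied to a barrier smoothing of the objective. It then minimizes any separable convex Lipschitz function, with high probability, in $\sqrt n\,d$ iterations up to factors logarithmic in the size, the data and the accuracy. Adding a non-separable term of the first kind multiplies this bound by $\kappa$. The bounds are for a damped line search; an exact search costs a further factor $\kappa\log^3 d$. No non-degeneracy or anti-cycling assumption is made.

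## Background

Zangwill [20] proposed the convex simplex method, abbreviated CSM, for the problem

$$\text{(P)}\qquad \min f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge 0,$$

where $f$ is convex and $A$ is an $m\times n$ matrix of rank $m$. We write $d=n-m$ and assume $d\ge2$. An iteration of the CSM changes one non-basic variable, adjusts the basic variables, and makes at most one pivot. The aim was to solve convex programs efficiently with the tableau machinery of linear programming. Zangwill proved convergence under an anti-cycling assumption, but he gave no bound on the number of iterations.

The obstacle to such a bound is the basis. Between pivots the CSM is coordinate descent in the non-basic variables, and these coordinates may be very badly conditioned. The example at the end of this paper is a $2\times3$ transportation problem with separable quadratic costs on which the CSM is as slow as one wishes. We therefore ask whether one column and one pivot per iteration can give a speed that does not depend on the conditioning of $A$.

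Several partial answers are known. Random coordinate methods have good rates when there is a single coupling equation [11]. Tseng and Yun [19] treat general $A$ and change at most $m+1$ variables at a time, but they select those variables by solving an auxiliary problem in all $n$. The closest result is that of Kelner, Orecchia, Sidford and Zhu [9]. For a network with separable quadratic costs and no bounds, they show that a nearly linear number of steps per digit suffices if the basis is a spanning tree of low stretch. For general $A$ the natural substitute is a basis of nearly maximum volume, which Schork and Gondzio [16] use to precondition interior point methods. Its scaled tableau has bounded entries, and the standard analysis of coordinate descent [12] then gives $O(\kappa md)$ steps per digit. One could also draw an independent volume-sampled direction at every step, in the spirit of [4, 15]. With the sampler of Anari, Liu, Oveis Gharan, Vinzant and Vuong [2], this takes about $d\log d$ pivots per step. Both general approaches thus lead to a count that is quadratic in the size of the problem.

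We show that a nearly linear count holds for every matrix (Theorem 2). The method never looks for a good basis. It runs the sampler of [2] and makes a line search at each of its steps. The main point is that these strongly dependent directions are, up to a logarithm, as useful as independent ones (Theorem 1). From this we obtain a polynomial bound for (P) when the feasible set is bounded, a strictly positive feasible point is known, and $f$ is a separable Lipschitz function plus a well-conditioned smooth one (Theorem 3).

Polynomial algorithms for separable convex programs [7, 13] and a randomized polynomial algorithm of simplex type for linear programs [10] have long been available. What is new here, as far as we know, is that single-column steps in the tableau of the original constraints are enough, and that so few are needed.

## Overview of the Method

Let $B_1,\dots,B_m$ be the indices of the basic variables, and let $t_{ij}$ be the entries of the tableau $A_B^{-1}A$. The current point need not be a basic solution. A non-basic index $s$ determines the direction $z$ with

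$$z_s=1,\qquad z_{B_i}=-t_{is}\quad(1\le i\le m),\qquad z_j=0\ \text{ otherwise}. \tag{1}$$

This direction lies in the $d$-dimensional space $V=\{y: Ay=0\}$. Fix positive weights $w_1,\dots,w_n$, which estimate the curvature of the objective in each variable, and give $V$ the inner product and norm

$$\langle y,z\rangle=\sum_i w_iy_iz_i,\qquad \|z\|^2=\langle z,z\rangle .$$

The method selects $s$ uniformly at random and searches along $z$. It then selects an index $r$ with probability $w_rz_r^2/\|z\|^2$ and makes $x_r$ non-basic in place of $x_s$. A variable that accounts for most of the curvature along $z$ is what limits the step, and it is also the variable most likely to leave the basis. The rule thus plays the part of the ratio test.

In the long run the unit direction $u=z/\|z\|$ satisfies $E\langle u,y\rangle^2=\|y\|^2/d$ for all $y\in V$. However, the basis needs about $d$ iterations to forget its past, so general concentration bounds for Markov chains call for about $d^2$ directions. We avoid this loss as follows. Even when all but $q$ of the non-basic variables are prescribed, $u$ remains evenly spread over a subspace of dimension $q$. Lemma 3 turns this fact into an inequality whose constant is a harmonic sum instead of $d$.

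The constraints $x\ge0$, together with any kinks or flat pieces of a separable objective, are handled by smoothing. Each one-variable cost is replaced by a barrier function whose curvature changes slowly. The smoothing is reduced in stages, and the weights are reset at the start of each stage.

## Mathematical Statement of the Algorithm

Logarithms are natural unless a base is shown, and $C$ denotes a sufficiently large absolute constant. For self-adjoint operators, $G\preceq G'$ means that $G'-G$ is positive semidefinite. Put

$$H=\sum_{j=1}^{d-1}\frac1j,\qquad K=4H+1,\qquad \ell_0=\lceil 2dK\log 8d\rceil,\qquad J=1+\lfloor\log_2\ell_0\rfloor,\qquad \rho_0=\frac{3\ell_0J}{d}. \tag{2}$$

Thus $\ell_0=O(d\log^2d)$, $J=O(\log d)$ and $\rho_0=O(\log^3d)$.

We first describe the smoothing, a one-variable version of the entropic barrier of Bubeck and Eldan [3]. Let $\phi$ be convex and $M$-Lipschitz on $[0,\infty)$, and let $\beta>0$. For $p>0$ define

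$$Z(\theta)=\int_0^\infty e^{\theta y-\beta\phi(y)}\,dy,\qquad \psi(p)=\sup_\theta\,\{\theta p-\log Z(\theta)\}. \tag{3}$$

**Lemma 1.** The supremum is attained at the unique $\theta$ for which the random variable $Y$ with density $e^{\theta y-\beta\phi(y)}/Z(\theta)$ has mean $p$. The function $\psi$ is smooth jointly in $\beta$ and $p$. Let $\sigma(p)$ be the standard deviation of $Y$ and $\eta(p)$ its differential entropy. With primes denoting derivatives in $p$:

(a) $\psi'=\theta$, $\ \psi''=\sigma^{-2}$, and $\beta\,\partial\psi/\partial\beta=\beta E\phi(Y)=\psi+\eta$.

(b) $|\sigma'|\le1$ and $|\eta'|\le1/\sigma$.

(c) $\beta\phi(y)\ge\beta E\phi(Y)+\theta(y-p)-1$ for all $y\ge0$.

(d) If $\phi$ is affine, $\psi(p)=\beta\phi(p)-\log p-1$. In general, $|\psi(p)+\log p+1-\beta\phi(0)|\le\beta Mp$.

*Proof.* Let $\theta_\infty$ be $\beta$ times the limiting slope of $\phi$. Then $Z$ is finite exactly for $\theta<\theta_\infty$. On this range the first three derivatives of $\log Z$ are the mean, the variance and the third central moment $\mu_3$ of $Y$. The mean tends to $0$ as $\theta\to-\infty$. As $\theta\uparrow\theta_\infty$ we have $Z\to\infty$ while the integral over each bounded interval stays bounded, so the mean tends to $\infty$. Existence, uniqueness and smoothness follow, the last by the implicit function theorem. Part (a) follows by differentiation and from $\eta=\log Z-\theta p+\beta E\phi(Y)$.

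The density $q$ of $Y$ is log-concave. Every log-concave density on the line satisfies $|\mu_3|\le2\sigma^3$ [3, Lemma 2] and $\operatorname{Var}(\log q(Y))\le1$ [5]. Since $dp/d\theta=\sigma^2$,

$$\sigma'=\frac{\mu_3}{2\sigma^3},\qquad \eta'=-\frac{\operatorname{Cov}(\log q(Y),Y)}{\sigma^2},$$

and (b) follows.

For (c), let $G=-\log q$, which is convex. Convexity and integration by parts give

$$EG(Y)-G(y)\le E[G'(Y)(Y-y)]=1-yq(0)\le1 .$$

This is (c). The affine case of (d) is a direct calculation. The general case follows because $\psi$ increases with $\phi$, and $\phi(y)$ lies between $\phi(0)-My$ and $\phi(0)+My$. Q.E.D.

The basic iteration will be applied to a function $F$, from a point $x^0$ with $Ax^0=b$, under the following assumption.

**Assumption A.** $F$ is convex and twice continuously differentiable on an open convex set $\Omega$ containing $x^0$. The set $\Omega_0=\{x\in\Omega: Ax=b,\ F(x)\le F(x^0)\}$ is compact, and

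$$\|y\|^2\le y^\top\nabla^2F(x)\,y\le\kappa\|y\|^2\qquad(x\in\Omega_0,\ y\in V).$$

For problem (P) we need a different assumption.

**Assumption B.** The feasible set $X$ is bounded, and a feasible point $x^0$ with all components positive is given. The objective is

$$f(x)=h(x)+\sum_{i=1}^nf_i(x_i).$$

Each $f_i$ is convex and $M$-Lipschitz on $[0,\infty)$. The function $h$ is convex and twice continuously differentiable on $\mathbb R^n$. On $X$ it satisfies $|\partial h/\partial x_i|\le M$ and $D\preceq\nabla^2h\preceq\kappa D$, where $D$ is a non-negative diagonal matrix and $\kappa\ge1$. The quantities $M>0$, $D$, $\kappa$ and a bound $R\ge\max_X\sum_ix_i$ are known. We put $\xi=\min_ix_i^0$.

For a separable objective one takes $h=0$, $D=0$, $\kappa=1$. The $f_i$ need not be differentiable or strictly convex, so linear programs are included. A convex function that is $M$-Lipschitz only on $[0,R]$ may be continued linearly beyond $R$.

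Let $\psi_{i,\beta}$ be the function (3) formed from $f_i$, and for $x>0$ let

$$F_\beta(x)=\beta h(x)+\sum_i\psi_{i,\beta}(x_i). \tag{4}$$

For a linear objective this is, up to a constant, the usual logarithmic barrier function.

### The Algorithmic Procedure

**Procedure R** takes a function $F$, weights $w$ and a damping constant $\rho\ge0$.

*Initialization Step.* Take the point $x^0$ and any basis.

*Iteration $k$*, for $k=1,2,\dots$

Step 1. Select a non-basic index $s$ uniformly at random, and form $z$ by (1). Let $u^k=z/\|z\|$.

Step 2. Let $\alpha_k$ minimize $F(x^{k-1}+\alpha u^k)+\tfrac12\rho\alpha^2$, and set $x^k=x^{k-1}+\alpha_ku^k$.

Step 3. Select an index $r$ with probability $w_rz_r^2/\|z\|^2$. If $r=B_i$, pivot on $t_{is}$. If $r=s$, keep the basis.

When $\rho=0$, Step 2 is an exact line search, as in the CSM. The sequence of bases and directions depends on the weights but not otherwise on $F$.

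**Procedure S** solves (P) under Assumption B by repeated use of Procedure R. It takes a tolerance $0<\epsilon\le MR$ and a failure probability $0<\delta\le\frac12$. Let

$$\zeta=e^{1/(24\sqrt n)},\quad N_1=\Big\lceil24\sqrt n\log\frac{64R}{\xi}\Big\rceil,\quad N_2=\Big\lceil24\sqrt n\log\frac{256nMR}{\epsilon}\Big\rceil,\quad N=N_1+N_2+1 .$$

To *center at $\beta$*, compute at the current point $x$ the weights

$$w_i=\tfrac19\big(\beta D_{ii}+\psi_{i,\beta}''(x_i)\big). \tag{5}$$

Then run Procedure R on $F_\beta$, from the current point and basis, with $\rho=81\kappa\rho_0$, for $\lceil C\kappa d\log^3d\,\log(N/\delta)\rceil$ iterations.

*Phase I.* Use the linear objective $\sum_ix_i/x_i^0$ in place of $f$, with $h=0$ and $D=0$. Starting from $x^0$, center at $\beta=\zeta^{-j}$ for $j=1,\dots,N_1$.

*Phase II.* Use the objective $f$. Center at $\beta=\zeta^j/(128MR)$ for $j=0,\dots,N_2$, and return the last point.

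The two phases follow the standard pattern of path-following methods [13]. Iterations are counted in exact real arithmetic. The line searches and the one-variable computations in (3) are taken to be exact.

## Convergence Proof

We begin with the directions. Identify $V$ with $\mathbb R^d$ by an orthonormal basis. Define $v_i\in V$ by $\langle v_i,y\rangle=\sqrt{w_i}\,y_i$ for all $y\in V$. Then

$$\sum_{i=1}^n v_iv_i^\top=I. \tag{6}$$

A set of $d$ indices is the non-basic set of some basis exactly when no non-zero $y\in V$ vanishes on it, that is, when its vectors $v_i$ are linearly independent.

For an index set $\tau$, let $Q(\tau)$ be the orthogonal projection onto the vectors orthogonal to all $v_i$ with $i\in\tau$. Define random sets $\emptyset=\tau_0\subset\tau_1\subset\dots\subset\tau_d$ by adding to $\tau_k$ the index $i_{k+1}=i$ with probability

$$\|Q(\tau_k)v_i\|^2/(d-k). \tag{7}$$

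These probabilities sum to one by (6). The probability of a sequence $(i_1,\dots,i_k)$ is proportional to the Gram determinant of $v_{i_1},\dots,v_{i_k}$, and so does not depend on the order. In particular, given $\tau_{k+1}$, the set $\tau_k$ is obtained by deleting a uniformly random element. The law of $\tau_d$ is $\mu(\tau)=\det(v_i:i\in\tau)^2$.

Call a possible value $\tau$ of $\tau_{d-1}$ a *state*, and write $Q(\tau)=u(\tau)u(\tau)^\top$ with $u(\tau)$ a unit vector. Step 1 deletes a uniformly random element from the non-basic set and leaves a state $\tau$. By (1), $u^k=\pm u(\tau)$. Step 3 adds $r$ with probability $\langle v_r,u(\tau)\rangle^2$, which is (7) for $k=d-1$. The non-basic sets therefore follow the *down-up walk* of $\mu$: delete a uniformly random element, then add one with probability proportional to the $\mu$-weight of the resulting set.

**Theorem 1.** Let $A$, the weights and the initial basis be arbitrary. Let $0<\delta\le\frac12$, and let $k_0\ge Cd\log(d/\delta)$ and $\ell\ge2dK\log(4d/\delta)$ be integers. With probability at least $1-\delta$, the directions of Procedure R satisfy

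$$\frac{\ell}{4d}\|y\|^2\le\sum_{k=k_0+1}^{k_0+\ell}\langle u^k,y\rangle^2\le\frac{3\ell}{d}\|y\|^2\qquad\text{for all }y\in V. \tag{8}$$

*Proof.* Theorem 1 of [2] states the following. If a distribution on sets of size $d$ has a generating polynomial that is log-concave on the positive orthant, then its down-up walk, from any start in the support, is within total variation distance $\varepsilon$ of that distribution after $O(d\log(d/\varepsilon))$ steps. By the Cauchy–Binet formula, the generating polynomial of $\mu$ is $\det(\sum_iy_iv_iv_i^\top)$. It is log-concave because $\log\det$ is concave. At a cost of $\delta/2$ in probability, we may therefore assume that the non-basic set has law $\mu$ after iteration $k_0$.

Let $S=\sum u^k(u^k)^\top$, summed over the $\ell$ iterations in (8). Lemma 2, which follows this theorem, gives

$$E\operatorname{tr}e^{S/K}\le d\,e^{2\ell/(dK)},\qquad E\operatorname{tr}e^{-2S/K}\le d\,e^{-\ell/(dK)}.$$

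By Markov's inequality, $S$ has an eigenvalue above $3\ell/d$ with probability at most $de^{-\ell/(dK)}$. It has an eigenvalue below $\ell/(4d)$ with probability at most $de^{-\ell/(2dK)}$. Each of these bounds is at most $\delta/4$. Q.E.D.

For the next two lemmas, functions of $\tau_k$ are given the mean square inner product, written $(\cdot,\cdot)$. Define

$$U_k\varphi=E[\varphi(\tau_k)\mid\tau_{k+1}],\qquad\text{with adjoint}\qquad U_k^*\chi=E[\chi(\tau_{k+1})\mid\tau_k].$$

The successive states of Procedure R form a Markov chain with transition operator $P=U_{d-1}^*U_{d-1}$. This operator is self-adjoint and positive semidefinite, and it fixes constants. Put $\mathcal E(\varphi)=(\varphi,(I-P)\varphi)$. These operators act entrywise on vector- and matrix-valued functions. Expectations of functions of a state refer to the law of $\tau_{d-1}$.

The passage from a matrix exponential to a transfer operator in the next proof follows Garg, Lee, Song and Srivastava [6]. The estimate of that operator is where Lemma 3 enters.

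**Lemma 2.** Suppose the initial non-basic set has law $\mu$, and let $S=\sum_{k=1}^\ell u^k(u^k)^\top$. If $(\lambda,c)$ is either $\big(\frac1{2K},\frac2{dK}\big)$ or $\big(-\frac1K,-\frac1{dK}\big)$, then

$$E\operatorname{tr}e^{2\lambda S}\le d\,e^{c\ell}.$$

*Proof.* Let $\varphi$ be a function from states to $\mathbb R^d$, with mean $\bar\varphi$. By Lemma 3 below,

$$E\langle u,\varphi\rangle^2\le2E\langle u,\bar\varphi\rangle^2+2E\langle u,\varphi-\bar\varphi\rangle^2\le\tfrac2dE\|\varphi\|^2+K\mathcal E(\varphi).$$

The same lemma gives

$$\tfrac1dE\|\varphi\|^2\le\tfrac1d\|\bar\varphi\|^2+\mathcal E(\varphi)=E\langle u,\bar\varphi\rangle^2+\mathcal E(\varphi)\le2E\langle u,\varphi\rangle^2+K\mathcal E(\varphi).$$

Now consider functions $\Phi$ from states to complex $d\times d$ matrices, with inner product $E\operatorname{tr}\Phi^*\Psi$. Define the self-adjoint operator

$$\mathcal F\Phi=\tfrac12(uu^\top\Phi+\Phi uu^\top).$$

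Apply the two inequalities above to the real and imaginary parts of every column and every row of $\Phi$, and sum. The result is

$$\mathcal F\preceq\tfrac2dI+K(I-P),\qquad\tfrac1dI\preceq2\mathcal F+K(I-P).$$

Thus $2\lambda\mathcal F\preceq cI+I-P$ for both choices of $(\lambda,c)$. Since $1+t\le e^t$ for real $t$,

$$P\preceq I+cI-2\lambda\mathcal F\preceq e^ce^{-2\lambda\mathcal F}.$$

Hence $e^{\lambda\mathcal F}Pe^{\lambda\mathcal F}\preceq e^cI$. In terms of the operator norm,

$$\|P^{1/2}e^{\lambda\mathcal F}\|^2\le e^c. \tag{9}$$

Fix a real number $\omega$. Let $T=\exp((1+\mathrm i\omega)\lambda uu^\top)$, a function of the state, and let $\mathcal M\Phi=T\Phi T^*$. We have $e^{\lambda\mathcal F}\Phi=e^{\lambda uu^\top/2}\Phi e^{\lambda uu^\top/2}$. Therefore $\mathcal M=e^{\lambda\mathcal F}\mathcal Oe^{\lambda\mathcal F}$, where $\mathcal O$ is conjugation by the unitary matrix $\exp(\mathrm i\omega\lambda uu^\top)$ and so is an isometry. By (9),

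$$\|P^{1/2}\mathcal MP^{1/2}\|\le e^c.$$

Let $T_k$ be the value of $T$ at iteration $k$. Let $\Phi_k$ be the conditional expectation of $(T_k\cdots T_1)(T_k\cdots T_1)^*$ given the state at that iteration. The chain is stationary and reversible, so $\Phi_k=\mathcal MP\Phi_{k-1}$, where $\Phi_0$ is the constant function equal to the identity matrix. Since $P^{1/2}\Phi_0=\Phi_0$ and $(\Phi_0,\Phi_0)=d$, the Frobenius norm satisfies

$$E\|T_\ell\cdots T_1\|_{\rm Fr}^2=\big(\Phi_0,(P^{1/2}\mathcal MP^{1/2})^\ell\Phi_0\big)\le d\,e^{c\ell}. \tag{10}$$

Finally we use the inequality of Sutter, Berta and Tomamichel [18, Corollary 3.3, with $p=2$]. There is a probability density $\nu$ on the line such that, for all Hermitian matrices $G_1,\dots,G_\ell$,

$$\log\Big\|\exp\sum_kG_k\Big\|_{\rm Fr}\le\int\nu(\omega)\log\big\|e^{(1+\mathrm i\omega)G_\ell}\cdots e^{(1+\mathrm i\omega)G_1}\big\|_{\rm Fr}\,d\omega .$$

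Take $G_k=\lambda u^k(u^k)^\top$. Jensen's inequality gives $\operatorname{tr}e^{2\lambda S}\le\int\nu(\omega)\|T_\ell\cdots T_1\|_{\rm Fr}^2\,d\omega$. Take expectations and apply (10). Q.E.D.

The third assertion of the next lemma is the key estimate of the paper. The first is a familiar kind of identity for volume sampling [4]. The second, and inequality (12), are known from the theory of down-up walks [1, 8]; their short proofs are included.

**Lemma 3.** For every function $\varphi$ from states to $\mathbb R^d$, with mean $\bar\varphi$,

$$E\,uu^\top=\tfrac1dI,\qquad E\|\varphi-\bar\varphi\|^2\le d\,\mathcal E(\varphi),\qquad E\langle u,\varphi-\bar\varphi\rangle^2\le2H\,\mathcal E(\varphi).$$

*Proof.* Given $\tau_k$, put $y_i=Q(\tau_k)v_i$. Adding the index $i$ subtracts $y_iy_i^\top/\|y_i\|^2$ from $Q(\tau_k)$. By (6) and (7), the expected amount subtracted is $Q(\tau_k)/(d-k)$. Hence $Q(\tau_k)/(d-k)$ is a martingale for $0\le k\le d-1$, and

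$$E[uu^\top\mid\tau_k]=\frac{Q(\tau_k)}{d-k}\preceq\frac{I}{d-k}. \tag{11}$$

The case $k=0$ is the first assertion.

Next let $1\le k\le d-1$, and let $g$ be a real function of $\tau_k$. Then $E(U_kg)^2=E[g(\tau)g(\tau')]$, where $\tau$ and $\tau'$ arise from $\tau_{k+1}$ by two independent uniform deletions. They coincide with probability $1/(k+1)$. Otherwise they are distributed as $\tau_{k-1}\cup\{i_k\}$ and $\tau_{k-1}\cup\{i_{k+1}\}$.

Condition on $\tau_{k-1}$, and now put $y_i=Q(\tau_{k-1})v_i$ and $q=d-k+1$. The pair $(i_k,i_{k+1})$ equals $(i,j)$ with probability

$$\frac{\|y_i\|^2\|y_j\|^2-\langle y_i,y_j\rangle^2}{q(q-1)}.$$

The symmetric matrix $G=\sum_{i:\,y_i\ne0}g(\tau_{k-1}\cup\{i\})\,y_iy_i^\top$ has rank at most $q$, so $\operatorname{tr}G^2\ge(\operatorname{tr}G)^2/q$. The conditional expectation of the product of the two values of $g$ is therefore

$$\frac{(\operatorname{tr}G)^2-\operatorname{tr}G^2}{q(q-1)}\le\Big(\frac{\operatorname{tr}G}{q}\Big)^2=(U_{k-1}^*g)^2 .$$

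Writing $\Delta_k=I-U_k^*U_k$, we have proved

$$\Delta_k\succeq\frac{k}{k+1}\,(I-U_{k-1}U_{k-1}^*). \tag{12}$$

From here on, restrict all operators to functions of mean zero. Then $U_0=0$, and induction in (12) gives $\Delta_k\succeq I/(k+1)$. Since $\Delta_{d-1}=I-P$, the second assertion follows.

Inversion reverses the order of positive definite operators, and $(I-UU^*)^{-1}=I+U(I-U^*U)^{-1}U^*$. Thus (12) yields

$$\frac{\Delta_k^{-1}}{k+1}\preceq\frac Ik+U_{k-1}\frac{\Delta_{k-1}^{-1}}{k}U_{k-1}^*,$$

where the last term is absent for $k=1$. Iterating, we find that every mean-zero function $\chi$ of the state satisfies

$$(\chi,(I-P)^{-1}\chi)\le\sum_{k=1}^{d-1}\frac dk\,E\big\|E[\chi\mid\tau_k]\big\|^2. \tag{13}$$

This holds for vector-valued $\chi$ by summing over coordinates.

Let $a=\langle u,\varphi-\bar\varphi\rangle$ and $\chi=au-E(au)$. For every unit vector $y$, the Cauchy–Schwarz inequality and (11) give

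$$\langle y,E[au\mid\tau_k]\rangle^2\le E[a^2\mid\tau_k]/(d-k).$$

Take the supremum over $y$ and then the expectation. Subtracting the mean can only reduce a mean square, so $E\|E[\chi\mid\tau_k]\|^2\le Ea^2/(d-k)$. By (13),

$$(\chi,(I-P)^{-1}\chi)\le Ea^2\sum_{k=1}^{d-1}\frac{d}{k(d-k)}=2H\,Ea^2 .$$

Consequently

$$Ea^2=(\chi,\varphi-\bar\varphi)\le(\chi,(I-P)^{-1}\chi)^{1/2}\,\mathcal E(\varphi)^{1/2}\le\big(2H\,Ea^2\,\mathcal E(\varphi)\big)^{1/2},$$

which is the third assertion. Q.E.D.

We now bring in the objective. Because (8) holds for all $y$ at once, it does not matter that the gradients depend on the random pivots.

**Theorem 2.** Let Assumption A hold, let $F^*$ be the minimum of $F$ on $\{x\in\Omega:Ax=b\}$, and let $0<\epsilon\le\frac12$. From any initial basis, Procedure R satisfies

$$EF(x^k)-F^*\le\epsilon\,(F(x^0)-F^*)$$

in each of the following cases:

(a) $\rho=\kappa\rho_0$ and $k\ge C\kappa d\log^3d\,\log(1/\epsilon)$;

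(b) $\rho=0$ and $k\ge C\kappa^2d\log^6d\,\log(1/\epsilon)$.

*Proof.* The minimum in Step 2 exists by compactness. The value of $F$ never increases, so all iterates lie in $\Omega_0$.

Divide the iterations into rounds of length $k_0+\ell_0=O(d\log^2d)$, with $k_0$ as in Theorem 1 for $\delta=\frac12$. Whatever happened before a round, its last $\ell_0$ directions satisfy (8) with probability at least $\frac12$. When they do, Lemma 4 below shows that the round multiplies $F-F^*$ by at most $1-\gamma$, where

$$\gamma=\frac{\rho_0}{12J}\cdot\frac{2\rho+1}{(\rho+\kappa\rho_0)^2}. \tag{14}$$

Each round therefore multiplies the expected value of $F-F^*$ by at most $1-\gamma/2$. In case (a), $1/\gamma\le24\kappa J=O(\kappa\log d)$. In case (b), $1/\gamma=12\kappa^2J\rho_0=O(\kappa^2\log^4d)$. Q.E.D.

The next proof uses the dyadic decomposition of Rademacher and Menshov. A similar logarithm occurs in Oswald's analysis of relaxation methods for linear systems [14].

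**Lemma 4.** Under Assumption A, suppose $\ell_0$ consecutive directions satisfy (8) with $\ell=\ell_0$. Then these iterations multiply $F-F^*$ by at most $1-\gamma$, with $\gamma$ as in (14).

*Proof.* Number the iterations $1,\dots,\ell_0$, and put $a=\ell_0/(4d)$. The constants in (8) are $a$ and $12a$, and $\rho_0=12aJ$. Let $g^k\in V$ be the gradient at $x^k$ of the restriction of $F$ to $Ax=b$, taken in the inner product of $V$. Put $\Sigma=\sum_k\alpha_k^2$.

Step 2 gives $\langle g^k,u^k\rangle=-\rho\alpha_k$. The lower Hessian bound on the convex set $\Omega_0$ then gives $F(x^{k-1})-F(x^k)\ge(\rho+\frac12)\alpha_k^2$. Hence

$$F(x^0)-F(x^{\ell_0})\ge(\rho+\tfrac12)\Sigma. \tag{15}$$

The upper bound in (8) says that the matrix with columns $u^k$ has squared norm at most $12a$. Together with the upper Hessian bound, this gives for $p<q$

$$\|g^q-g^p\|^2\le\kappa^2\|x^q-x^p\|^2\le12a\kappa^2\sum_{p<k\le q}\alpha_k^2. \tag{16}$$

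Let $k(j)=2^j\lfloor k/2^j\rfloor$. Then $k(0)=k$ and $k(J)=0$, so

$$g^k-g^0=\sum_{j=0}^{J-1}\big(g^{k(j)}-g^{k(j+1)}\big).$$

Fix $j$, and group the indices $k$ by the value $q=k(j)$. Within a group the $j$th difference is a single vector, either $0$ or $g^q-g^{q-2^j}$. The intervals $(q-2^j,q]$ of different groups are disjoint. Applying the upper bound in (8) to each group, and then (16), we obtain

$$\sum_k\langle u^k,g^{k(j)}-g^{k(j+1)}\rangle^2\le(12a\kappa)^2\,\Sigma .$$

Now $\langle u^k,g^0\rangle=-\rho\alpha_k-\langle u^k,g^k-g^0\rangle$. The lower bound in (8) and the triangle inequality give

$$\sqrt a\,\|g^0\|\le\Big(\sum_k\langle u^k,g^0\rangle^2\Big)^{1/2}\le(\rho+12a\kappa J)\sqrt\Sigma=(\rho+\kappa\rho_0)\sqrt\Sigma .$$

The lower Hessian bound also gives $\|g^0\|^2\ge2(F(x^0)-F^*)$. Substituting these two inequalities in (15) proves the lemma. Q.E.D.

It remains to treat problem (P).

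**Theorem 3.** Let Assumption B hold, let $0<\epsilon\le MR$ and $0<\delta\le\frac12$, and put

$$L=\log\frac{nMR^2}{\xi\epsilon}.$$

All iterates of Procedure S are feasible for (P). The procedure stops after

$$O\big(\kappa\sqrt n\,d\,L\,\log^3d\,\log(nL/\delta)\big)$$

iterations, each of which changes one non-basic variable and makes at most one pivot. With probability at least $1-\delta$, the point returned satisfies $f(x)\le\min_Xf+\epsilon$. The same accuracy is obtained with exact line searches, $\rho=0$, if every centering is lengthened by a factor $O(\kappa\log^3d)$.

*Proof.* Let $X^+$ be the set of strictly positive feasible points. By Lemma 1(d) and the boundedness of $X$, the function $F_\beta$ has compact level sets in $X^+$. Its Hessian is positive definite. Thus every line search is well defined and ends in $X^+$, and $F_\beta$ has a unique minimizer there. The iteration count follows from $N=O(\sqrt n\,L)$.

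Write $\Gamma_\beta(x)=F_\beta(x)-\min_{X^+}F_\beta$. Suppose a centering at $\beta$ starts from a point with $\Gamma_\beta\le\frac1{16}$. By Lemma 5(a) below, each $\psi_{i,\beta}''$ varies by a factor of at most $9$ on the corresponding level set. With $W$ the diagonal matrix of the weights (5), it follows that

$$W\preceq\nabla^2F_\beta\preceq81\kappa W$$

on that set. So Assumption A holds with $81\kappa$ in place of $\kappa$. Apply Theorem 2 with accuracy $\delta/(4N)$, using case (a), or case (b) for exact searches. By Markov's inequality, the centering ends with $\Gamma_\beta\le\frac1{64}$ except with probability $\delta/N$. Call it *successful* if it does.

We check that each centering starts with $\Gamma_\beta\le\frac1{16}$ if all earlier ones were successful. In Phase I,

$$F_\beta(x)=\sum_i\big(\beta x_i/x_i^0-\log x_i-1\big),$$

so $\Gamma_1(x^0)=0$. Lemma 5(c) therefore covers the first centering, and it covers every later change of $\beta$ within a phase.

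For the change of phase, compare both functions with $-\sum_i\log x_i$. At the end of Phase I we have $\beta\le\xi/(64R)$, so $F_\beta+\sum_i\log x_i$ varies by at most $\frac1{64}$ over $X^+$. At the start of Phase II, Lemma 1(d) and the bound on the derivatives of $h$ show that $F_\beta+\sum_i\log x_i$ varies by at most $4\beta MR=\frac1{32}$. Phase II thus starts with

$$\Gamma_\beta\le\tfrac1{64}+\tfrac1{64}+\tfrac1{32}=\tfrac1{16}.$$

With probability at least $1-\delta$, all $N$ centerings are successful. The last value of $\beta$ is at least $2n/\epsilon$, and Lemma 5(b) completes the proof. Q.E.D.

**Lemma 5.** Let Assumption B hold. Let $\hat x$ minimize $F_\beta$ on $X^+$, and let $x\in X^+$ satisfy $\Gamma_\beta(x)\le\frac1{16}$. Write $\sigma_i$ and $\eta_i$ for the functions of Lemma 1 formed from $f_i$. Then:

(a) $\frac12\le\sigma_i(x_i)/\sigma_i(\hat x_i)\le\frac32$ for every $i$.

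(b) $f(x)\le\min_Xf+2n/\beta$.

(c) If $\Gamma_\beta(x)\le\frac1{64}$ and $|\log(\tilde\beta/\beta)|\le1/(24\sqrt n)$, then $\Gamma_{\tilde\beta}(x)\le\frac1{16}$.

*Proof.* Put $e_i=|x_i-\hat x_i|/\sigma_i(\hat x_i)$. By Lemma 1(a) and (b),

$$\psi_{i,\beta}''(p)\ge\big(\sigma_i(\hat x_i)+|p-\hat x_i|\big)^{-2}.$$

Integrate twice. Since $h$ is convex and $\nabla F_\beta(\hat x)^\top(x-\hat x)=0$,

$$\tfrac1{16}\ge\Gamma_\beta(x)\ge\sum_i\big(e_i-\log(1+e_i)\big).$$

As $\frac12-\log\frac32>\frac1{16}$, every $e_i$ is less than $\frac12$. Together with $|\sigma_i'|\le1$, this proves (a).

For $0\le t\le\frac12$ we have $t-\log(1+t)\ge t^2/3$, so $\sum_ie_i^2\le\frac3{16}$. Also $\sigma_i\ge\frac12\sigma_i(\hat x_i)$ between $x_i$ and $\hat x_i$, so Lemma 1(b) gives $|\eta_i(x_i)-\eta_i(\hat x_i)|\le2e_i$. Define

$$\Lambda(x)=\beta\,\frac{\partial F_\beta(x)}{\partial\beta}=F_\beta(x)+\sum_i\eta_i(x_i)=\beta h(x)+\beta\sum_iEf_i(Y_i),$$

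where $Y_i$ is the variable of Lemma 1 with mean $x_i$. The equalities come from Lemma 1(a). We obtain

$$|\Lambda(x)-\Lambda(\hat x)|\le\tfrac1{16}+2\sqrt{3n/16}\le\sqrt n. \tag{17}$$

Jensen's inequality gives $\beta f(x)\le\Lambda(x)$. For any $y\in X$, Lemma 1(c) at $\hat x$ and the convexity of $h$ give

$$\beta f(y)\ge\Lambda(\hat x)+\nabla F_\beta(\hat x)^\top(y-\hat x)-n=\Lambda(\hat x)-n .$$

With (17), this yields $\beta(f(x)-f(y))\le n+\sqrt n$, which proves (b).

For (c), hold $x$ fixed and let $\beta$ vary. The minimizer $\hat x$ is continuously differentiable in $\beta$, by the implicit function theorem. The derivative of $\Gamma_\beta(x)$ with respect to $\log\beta$ is therefore $\Lambda(x)-\Lambda(\hat x)$. By (17), it is at most $\sqrt n$ in absolute value as long as $\Gamma_\beta(x)\le\frac1{16}$. To raise $\Gamma_\beta(x)$ from $\frac1{64}$ to $\frac1{16}$, the value of $\log\beta$ must change by at least $3/(64\sqrt n)$, which exceeds $1/(24\sqrt n)$. Q.E.D.

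## Some Remarks

a) For fixed $\kappa$ and $\epsilon$, Theorem 2 is best possible up to the logarithms, among all methods that move along one tableau column at a time. Take $A=(I\ \ 0)$, $b=0$ and $F(x)=\frac12\sum_ix_i^2$, and start with every non-basic variable equal to one. Each step changes a single variable, so $d/2$ steps are needed to halve $F$. We do not know whether the additional factor $\sqrt n$ in Theorem 3 is necessary for a rule of this simple kind.

b) Procedure S keeps the tableau, the search directions and the single pivot of the CSM, and it adds no rows or columns. It gives up two of Zangwill's properties. It decreases the smoothed objective rather than $f$ itself, and for linear $f$ it stays in the relative interior instead of reducing to the linear simplex method. Theorem 3 therefore makes no claim about pivot rules that follow edges. It is also a bound on iterations, and it is not offered as an improvement on the arithmetic cost of the best interior point methods.

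c) Every convex $h$ with continuous second derivatives is covered if a weaker dependence on $\epsilon$ is accepted. Suppose $\nabla^2h\preceq\lambda I$ on $X$. Adding $\epsilon\sum_ix_i^2/(2R^2)$ to $h$ changes the objective by at most $\epsilon/2$ on $X$. Assumption B then holds with $D=\epsilon I/R^2$, $\kappa=1+\lambda R^2/\epsilon$, and $2M$ in place of $M$.

d) Zangwill hoped that the special techniques of linear programming would carry over to his method. Procedure R uses $A$ only through one tableau column and one basis exchange per iteration, so any representation of the basis will serve. In a network the basis is a spanning tree and $z$ is a cycle. Step 3 drops an arc of that cycle with probability proportional to its weight. If $F$ is separable and quadratic, an iteration needs only sums, additions and a weighted selection along a tree path, and one exchange of arcs. Dynamic trees [17] perform these operations in $O(\log n)$ amortized time. Theorem 2 then gives a nearly linear time algorithm for the problem of [9] that does not construct a tree of low stretch.

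## An Example

Consider a transportation problem with two supplies, both equal to $3$, and three demands, all equal to $2$. Let $G>1$ be large, and let

$$f(x)=\tfrac12\sum_{i,j}w_{ij}(x_{ij}-1)^2,\qquad w_{11}=G,\quad w_{ij}=1\ \text{ otherwise}.$$

The optimal point has every $x_{ij}=1$, and $d=2$. Suppose a point with $0<f<\frac12$ has been reached. Every point at least as good is strictly positive, so the bounds play no further part. Assumption A holds with $F=f$ and $\kappa=1$. Since $V$ is a plane, an exact search along a unit direction $u'$, made just after an exact search along $u$, multiplies $f$ by $\langle u,u'\rangle^2$.

Let the basic variables be $x_{11},x_{12},x_{13},x_{21}$. Displayed in the transportation tableau, the directions of the non-basic variables $x_{22}$ and $x_{23}$ are

$$\begin{pmatrix}+1&-1&0\\-1&+1&0\end{pmatrix},\qquad\begin{pmatrix}+1&0&-1\\-1&0&+1\end{pmatrix}.$$

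Each has squared norm $G+3$, and their inner product is $G+1$. No basic variable reaches zero, so the CSM never pivots and alternates between these two directions. Every step after the first multiplies $f$ by $\big((G+1)/(G+3)\big)^2$. About $G/4$ steps are needed to divide $f$ by $e$.

Now apply Procedure R with $\rho=0$. By symmetry, suppose it first selects $x_{22}$. After the search, $x_{11}$ leaves the basis with probability $G/(G+3)$. The non-basic variables are then $x_{11}$ and $x_{23}$, with directions

$$\begin{pmatrix}+1&-1&0\\-1&+1&0\end{pmatrix},\qquad\begin{pmatrix}0&+1&-1\\0&-1&+1\end{pmatrix}.$$

Their squared norms are $G+3$ and $4$, and their inner product is $-2$. With probability $\frac12$ the next iteration selects $x_{23}$, and that one step divides $f$ by $G+3$. The large weight that slows the CSM is the same weight that makes the corrective pivot likely.

## References

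1. Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C., "Log-Concave Polynomials II: High-Dimensional Walks and an FPRAS for Counting Bases of a Matroid," *Proc. 51st ACM Symposium on Theory of Computing*, 2019.
2. Anari, N., Liu, K., Oveis Gharan, S., Vinzant, C. and Vuong, T.-D., "Log-Concave Polynomials IV: Approximate Exchange, Tight Mixing Times, and Near-Optimal Sampling of Forests," *Proc. 53rd ACM Symposium on Theory of Computing*, 2021; arXiv:2004.07220.
3. Bubeck, S. and Eldan, R., "The Entropic Barrier: A Simple and Optimal Universal Self-Concordant Barrier," *Proc. 28th Conference on Learning Theory*, 2015; arXiv:1412.1587.
4. Dereziński, M. and Warmuth, M. K., "Reverse Iterative Volume Sampling for Linear Regression," *Journal of Machine Learning Research*, Vol. 19, 2018.
5. Fradelizi, M., Madiman, M. and Wang, L., "Optimal Concentration of Information Content for Log-Concave Densities," *High Dimensional Probability VII*, Birkhäuser, 2016.
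6. Garg, A., Lee, Y. T., Song, Z. and Srivastava, N., "A Matrix Expander Chernoff Bound," *Proc. 50th ACM Symposium on Theory of Computing*, 2018.
7. Hochbaum, D. S. and Shanthikumar, J. G., "Convex Separable Optimization Is Not Much Harder than Linear Optimization," *Journal of the ACM*, Vol. 37, 1990.
8. Kaufman, T. and Oppenheim, I., "High Order Random Walks: Beyond Spectral Gap," *Combinatorica*, Vol. 40, 2020.
9. Kelner, J. A., Orecchia, L., Sidford, A. and Zhu, Z. A., "A Simple, Combinatorial Algorithm for Solving SDD Systems in Nearly-Linear Time," *Proc. 45th ACM Symposium on Theory of Computing*, 2013; arXiv:1301.6628.
10. Kelner, J. A. and Spielman, D. A., "A Randomized Polynomial-Time Simplex Algorithm for Linear Programming," *Proc. 38th ACM Symposium on Theory of Computing*, 2006.
11. Necoara, I. and Patrascu, A., "A Random Coordinate Descent Algorithm for Optimization Problems with Composite Objective Function and Linear Coupled Constraints," *Computational Optimization and Applications*, Vol. 57, 2014.
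12. Nesterov, Yu., "Efficiency of Coordinate Descent Methods on Huge-Scale Optimization Problems," *SIAM Journal on Optimization*, Vol. 22, 2012.
13. Nesterov, Yu. and Nemirovskii, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.
14. Oswald, P., "On the Convergence Rate of SOR: A Worst Case Estimate," *Computing*, Vol. 52, 1994.
15. Rodomanov, A. and Kropotov, D., "A Randomized Coordinate Descent Method with Volume Sampling," *SIAM Journal on Optimization*, Vol. 30, 2020.
16. Schork, L. and Gondzio, J., "Implementation of an Interior Point Method with Basis Preconditioning," *Mathematical Programming Computation*, Vol. 12, 2020.
17. Sleator, D. D. and Tarjan, R. E., "A Data Structure for Dynamic Trees," *Journal of Computer and System Sciences*, Vol. 26, 1983.
18. Sutter, D., Berta, M. and Tomamichel, M., "Multivariate Trace Inequalities," *Communications in Mathematical Physics*, Vol. 352, 2017; arXiv:1604.03023.
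19. Tseng, P. and Yun, S., "Block-Coordinate Gradient Descent Method for Linearly Constrained Nonsmooth Separable Optimization," *Journal of Optimization Theory and Applications*, Vol. 140, 2009.
20. Zangwill, W. I., "The Convex Simplex Method," *Management Science*, Vol. 14, No. 3, 1967, pp. 221–238.
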